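# The Gap to OPTA of Continuous Shape Preserving Shannon–Kotel'nikov Mappings for Gaussian Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floor and Ramstad gave a volume argument indicating that shape preserving Shannon–Kotel'nikov mappings, whose metric tensor is $\alpha^2I$, may reach the optimal performance theoretically attainable (OPTA) for a memoryless Gaussian source and channel. They left the existence of such mappings open. We study the continuous case, allowing self-intersections. For every rational expansion ratio $r>1$ we construct continuous shape preserving mappings whose loss in decibels tends to zero as the signal-to-noise ratio $P$ grows. They use MMSE decoding and a sufficiently high dimension, and can be taken smooth when $r>2$. Conversely, if $\alpha^2$ is at most a fixed multiple of $(1+P)^r$, the loss is bounded away from zero at each fixed $P$, uniformly in the dimension, and is at least $c/P$ for large $P$. For $r\ge4$ our construction loses at most $(\log P)^C/P$, so the two bounds agree up to logarithmic factors. For dimension reduction we prove a positive gap at each fixed $P$ for continuous mappings of bounded gain.

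**Index Terms:** Joint source-channel coding, analog mappings, isometric immersions, weak noise distortion, OPTA.

## I. Introduction

A sensor that measures a continuous quantity can send it by direct modulation, without first converting it to bits. Small changes in the measurement then cause small changes in the transmitted signal. It is natural to ask how much performance must be given up for this property.

The separation theorem gives the benchmark, OPTA. For a Gaussian source and channel of equal bandwidth, an amplifier meets it [4]. For unequal bandwidths, Shannon [2] and Kotel'nikov [3] proposed folding one signal space into the other. Such maps are now called Shannon–Kotel'nikov (S-K) mappings.

The known schemes that reach OPTA under bandwidth mismatch are discontinuous. They include hybrid digital-analog (HDA) codes [5], [6] and analog matching [7]. For a scalar source, discontinuous piecewise linear maps come within a constant factor of OPTA [8]. Spirals and curves on tori perform well in low dimensions [9]–[12], but are not known to have a vanishing gap. Ziv [13] showed that one fixed smooth modulator cannot follow the slope of OPTA. His bound does not apply when the mapping is chosen for the signal-to-noise ratio (SNR).

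The closest work is that of Floor and Ramstad [1]. Their Propositions 7 and 8 state that shape preserving mappings, under flatness and packing conditions, *potentially* reach OPTA as the dimensions grow. The proofs compare volumes and do not produce a mapping.

The objective of this paper is to replace the conditional statement by existence and impossibility results for continuous mappings. Under dimension expansion, the conclusion of [1, Proposition 7] fails for continuous mappings at every finite SNR, but is attained with MMSE decoding in the limit of high SNR. For ratios $r\ge4$ we find the rate of convergence up to logarithmic factors. Under dimension reduction we prove the impossibility statement only. To our knowledge, neither the construction nor the lower bounds were known.

Several ideas are borrowed. Conditioning on a noisy copy of the source is the device of Reznic, Feder and Zamir [6]. We use the martingale coupling of Eldan, Mikulincer and Zhai [14] and the entropy comparison of Polyanskiy and Wu [15]. Random nonlinear encoders were studied by Fyodorov [16], and a random matrix followed by scalar nonlinearities is the model of Barbier et al. [17]. Our second decoding stage adapts the uncertainty principle and iteration of Lyubarskii and Vershynin [18].

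Section II sets up the problem. Section III gives an information inequality for Lipschitz mappings. Section IV contains the main theorem and the lower bounds, Section V the construction, and Section VI a discussion. The longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

The source is $X\sim\mathcal N(0,I_M)$. An encoder $f:\mathbb R^M\to\mathbb R^N$ must satisfy $\mathbb E|f(X)|^2\le NP$. The receiver observes $Y=f(X)+Z$, where $Z\sim\mathcal N(0,I_N)$ is independent of $X$. The distortion of its estimate $\hat X$ is
$$D=\tfrac1M\,\mathbb E|X-\hat X|^2 .$$
Other variances reduce to these by scaling. We put $r=N/M$. Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.

### A. OPTA

Comparing the rate-distortion function with capacity gives
$$D\ge D_*:=(1+P)^{-r}.$$
We call $\log(D/D_*)$ the *loss*. It is proportional to the gap in decibels.

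### B. Shannon–Kotel'nikov mappings

**Definition 1.** *Continuous shape preserving mapping.* A map $S$ between Euclidean spaces is continuous shape preserving with *gain* $\alpha$ if it is locally Lipschitz and its Jacobian satisfies $J^TJ=\alpha^2I$ almost everywhere.

Such a map is $\alpha$-Lipschitz. We impose neither injectivity nor the tube conditions of [1]. Our lower bounds therefore also cover mappings that satisfy them.

As in [1], $S$ is the encoder when $r>1$ and the decoder when $r<1$. For $r>1$ the weak noise distortion is $1/\alpha^2$, so [1, Proposition 7] concerns the gain $\alpha^2=1/D_*$. We allow any fixed multiple of this value.

**Definition 2.** *Minimum loss.* For rational $r>1$ and $K\ge1$, let $\mathcal L_K(r,P)$ be the infimum of the loss over all dimensions with $N=rM$, all decoders, and all continuous shape preserving encoders that meet the power constraint and have $\alpha^2\le K/D_*$.

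### C. Relevant concepts from Gaussian analysis

Below, $G$ is a standard Gaussian vector and $\|V\|_2^2=\mathbb E|V|^2$.

* *Clark–Ocone formula* [19]. For Lipschitz $f$ with Jacobian $J$ and a standard Brownian motion $B$, $f(B_1)=\mathbb Ef(B_1)+\int_0^1\mathbb E[J(B_1)|B_s]\,dB_s$.
* *Poincaré inequality* [19]. $\operatorname{Var}u(G)\le\mathbb E|\nabla u(G)|^2$.
* *Stam's inequality* [20]. A density on $\mathbb R^k$ whose score has mean square $\mathcal J$ has entropy at least $\frac k2\log(2\pi ek/\mathcal J)$.
* *Talagrand's inequality* [21]. Any $V$ can be coupled with $G$ so that $\|V-G\|_2^2\le2\,\mathrm{KL}(V\|G)$.
* *Entropy comparison* [15, Propositions 1 and 2]. Let $q$ be the density of $V=A+G$, with $A$ independent of $G$. For square integrable $V,V'$ on one probability space,
$$|\mathbb E\log q(V)-\mathbb E\log q(V')|\le\big(\tfrac32\|V\|_2+\tfrac32\|V'\|_2+4\mathbb E|A|\big)\|V-V'\|_2.\tag{1}$$

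## III. Distortion Analysis for Continuous S-K Mappings

We measure how much a mapping tells a receiver that already knows its input up to a small Gaussian error.

**Definition 3.** *Local information.* Let $f:\mathbb R^k\to\mathbb R^l$, let $B$ be a standard Brownian motion in $\mathbb R^k$, and let $Z\sim\mathcal N(0,I_l)$ be independent of $B$. For $0<t<1$ put
$$\Phi_f(t)=\tfrac2k\,I\big(B_1;f(B_1)+Z\,\big|\,B_{1-t}\big).$$

An amplifier with squared gain $\beta$ has $\Phi_f(t)=\log(1+t\beta)$ and uses power $\beta$ per input dimension. The next result limits the power that a Lipschitz map can save while matching this function at two small scales.

**Proposition 1.** *Two-scale inequality.* Let $f:\mathbb R^k\to\mathbb R^l$ be $L$-Lipschitz with $\mathbb E|f(B_1)|^2\le kW$. Let $\beta,\varepsilon\ge0$ and $0<\tau\le1/(72\max\{1,L^2,\beta\})$. If
$$|\Phi_f(t)-\log(1+t\beta)|\le\varepsilon\quad\text{for }t=\tau\text{ and }t=2\tau,\tag{2}$$
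then
$$\log(1+\tau\beta)-\tau W\le\varepsilon+\sqrt{12W\varepsilon}.\tag{3}$$

*Proof:* See Appendix A. □

## IV. Asymptotic Analysis for S-K Mappings

### A. Dimension expanding S-K mappings

**Proposition 2.** *Loss of a Lipschitz encoder.* Let the encoder be $L$-Lipschitz, with $L^2\ge1/D_*$, and put $\beta=1/D_*-1$. In every dimension, the loss $\varepsilon$ of any decoder satisfies
$$\log(1+\tau\beta)-\tau rP\le\varepsilon+\sqrt{12rP\varepsilon}\qquad\text{for }0<\tau\le1/(72L^2).\tag{4}$$

*Proof:* See Appendix B-A. □

**Theorem 1.** *Minimum loss of continuous shape preserving mappings.* Fix a rational $r>1$ and $K\ge1$. Then $\mathcal L_K(r,P)>0$ for every $P>0$. Moreover, there is $C=C(r)$ such that, for each $d\in\{1,2\}$ with $d<r$ and all sufficiently large $P$,
$$\frac{10^{-5}}{rK^2P}\ \le\ \mathcal L_K(r,P)\ \le\ \frac{(\log P)^C}{P^{\min\{d,\,r-d\}/2}}.\tag{5}$$
In particular, $\mathcal L_K(r,P)\to0$ as $P\to\infty$, and
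$$\mathcal L_K(r,P)=P^{-1+o(1)}\qquad\text{if }r\ge4 .$$

*Proof:* Apply (4) with $L^2=K/D_*$. Since $r>1$, we have $\beta>rP$. The left side of (4) is therefore positive for some admissible $\tau$ that does not depend on the dimension. This proves positivity.

For $\tau=D_*/(72K)$, the left side tends to $\log(1+1/(72K))\ge1/(73K)$ as $P\to\infty$. If $\varepsilon\le10^{-5}/(rK^2P)$, the right side is at most $0.011/K+o(1)$, which is smaller. This proves the lower bound. The upper bound is Proposition 4 below. □

**Remark 1.** The lower bound depends on continuity. The HDA scheme of [5] sends a quantizer index digitally and amplifies the quantization error. It is shape preserving on each quantizer cell, with $\alpha^2\to P(1+P)^{r-1}$, and it reaches OPTA in the limit of high dimension.

### B. Dimension reducing S-K mappings

**Proposition 3.** *Loss of a Lipschitz decoder.* For $0<r<1$, $P>0$ and $\alpha>0$ there is $c=c(r,P,\alpha)>0$ with the following property. In every dimension, every system with a measurable encoder and an $\alpha$-Lipschitz decoder $S$ has $D\ge(1+c)D_*$.

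*Proof:* See Appendix B-B. □

The mappings in [1, Proposition 8] are continuous and shape preserving, and their gain is bounded because their channel distortion is $r\alpha^2$. Hence they cannot realize the distortion stated there at any finite SNR.

## V. Mapping Construction

We embed the source in a higher-dimensional space by a random linear isometry, and then bend each coordinate axis into a curve in $\mathbb R^d$. The curves are zigzags for $d=1$ and Archimedes spirals for $d=2$. Their amplitudes are random, so that the channel input is nearly Gaussian.

Fix $d\in\{1,2\}$ with $d<r$, and take $P$ large. Put
$$n=N/d,\qquad\kappa=M/n=d/r<1,\qquad\lambda=(\log P)^{8/(1-\kappa)},\qquad R=2\sqrt{P\log P}.$$
Here and in Appendix C, $c$ and $C$ denote positive constants that depend only on $r$ and $d$.

**Definition 4.** *Random loop.*

For $d=1$, let $A\in[0,R]$ satisfy $\Pr(A>\rho)=e^{-\rho^2/(2P)}$ for $0\le\rho<R$. The loop is the unit speed path $0\to A\to-A\to0$.

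For $d=2$, let $A\in[\lambda^2,R]$ satisfy $\Pr(A>\rho)=e^{-(\rho^2-\lambda^4)/(2P)}$ for $\lambda^2\le\rho<R$. Let $\Theta$ be uniform on $[0,2\pi)$ and independent of $A$. As the polar angle increases from $0$, the radius

1. stays at $\lambda^2$ over an angle $2+\Theta$;
2. rises with slope $1$ to $A$, and falls with slope $-1$ to $\lambda^2$;
3. stays there until the first multiple of $2\pi$ that is at least $2$ further on.

Round the three corners by convolving the radius with an even smooth probability kernel supported in $[-1/R,1/R]$. The loop is this curve, traversed at unit speed.

Let $\gamma:\mathbb R\to\mathbb R^d$ be the stationary concatenation of independent loops. That is, the loop covering time $0$ is length-biased, time $0$ is uniform within it, and the other loops are i.i.d. and independent of it. For $d=2$, $\gamma$ is $C^\infty$.

Let $\gamma_1,\dots,\gamma_n$ be independent copies of $\gamma$. Independently, let $U$ be uniformly distributed among $n\times M$ matrices with $U^TU=I$. Define
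$$S(x)=\big(\gamma_1(\alpha(Ux)_1),\dots,\gamma_n(\alpha(Ux)_n)\big).\tag{6}$$
The curves have unit speed, so $J^TJ=\alpha^2U^TU=\alpha^2I$ almost everywhere.

**Proposition 4.** *Existence.* Let $d\in\{1,2\}$, let $r>d$ be rational, and put $a=\min\{d,r-d\}/2$. Let $P$ be sufficiently large, and then let $M$ be sufficiently large with $rM/d$ an integer. There is a continuous shape preserving mapping of the form (6) that meets the power constraint, has $\alpha^2\le1/D_*$, and under MMSE decoding satisfies
$$\log(D/D_*)\le(\log P)^CP^{-a}.$$
For $d=2$ it is $C^\infty$.

*Proof:* See Appendix C. □

**Remark 2.** The bound (14) below implies $D\ge1/(1+\alpha^2)$. Hence $\alpha^2D\to1$ as $P\to\infty$ for these mappings: the weak noise formula gives their total distortion asymptotically.

**Remark 3.** For $1<r<2$, smooth shape preserving mappings cannot approach OPTA. By [22] and [23], a $C^\infty$ isometric immersion of $\mathbb R^M$ in $\mathbb R^N$ with $N<2M$ is a cylinder. In suitable orthonormal coordinates, $S(x',x'')=(\alpha x'+\mathrm{const},S''(x''))$ with $x'\in\mathbb R^{2M-N}$. The power constraint then gives $\alpha^2\le rP/(2-r)$, and $D\ge(2-r)/(1+\alpha^2)$.

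## VI. Summary, Discussion and Extensions

For a Gaussian source under dimension expansion, the distortion predicted in [1] is approached at high SNR by mappings that are continuous and exactly shape preserving. With squared gain at most $K/D_*$, continuity has a cost that no increase of dimension removes. For $r\ge4$ this cost is $P^{-1+o(1)}$ decibels.

*Future extensions:*

**1) Smaller ratios.** The bounds in (5) do not match for $1<r<4$.

**2) Dimension reduction.** We have not constructed dimension reducing mappings with vanishing loss.

**3) Complexity.** The dimension in Proposition 4 depends on $P$ and is not quantified. We give no efficient decoder.

## Appendix A: Proofs for Section III

*Proof, Proposition 1.* Put $\theta=1/72$, so that $\tau L^2\le\theta$ and $\tau\beta\le\theta$. Let $G_t=\mathbb E[J(B_1)|B_{1-t}]$, which satisfies $\|G_t\|\le L$. Let $kw_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $f$. Then $\sum_{j\ge1}w_j\le W$, and
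$$e(t):=\tfrac1k\mathbb E|G_t|^2=\sum_{j\ge1}jw_j(1-t)^{j-1},\qquad V(t):=\int_0^te=\sum_{j\ge1}w_j\big(1-(1-t)^j\big).$$
The function $e$ is nonincreasing and convex. Define
$$\nu(t)=V(t)-te(t),\qquad\Psi(t)=\tfrac1k\mathbb E\log\det(I+tG_t^TG_t).$$

*Step 1: linearization.* We claim that
$$\Psi(t)+(1-5tL^2)\,\nu(t)\le\Phi_f(t)\le\Psi(t)+\nu(t).\tag{7}$$
Condition on $B_{1-t}$. By the Clark–Ocone formula and a change of time scale, the centered signal is $\int_0^1\Gamma_s\,db_s$. Here $b$ is a standard Brownian motion and $\Gamma_s=\sqrt t\,G_{t(1-s)}$ is a martingale with $\|\Gamma_s\|^2\le tL^2$.

The remainder $\rho=\int_0^1(\Gamma_s-\Gamma_0)\,db_s$ is uncorrelated with $b_1$. Its mean square is $\int_0^1\mathbb E|\Gamma_s-\Gamma_0|^2ds$, whose average over $B_{1-t}$ is $k\nu(t)$.

Let $\Sigma=I+\Gamma_0\Gamma_0^T$. The centered output $Y'$ has covariance $\Sigma+\operatorname{Cov}\rho$, so twice the mutual information equals
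$$\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}\rho)-2\,\mathrm{KL}\big(Y'\,\|\,\mathcal N(0,\Sigma)\big).$$
The trace lies between $(1-tL^2)\mathbb E|\rho|^2$ and $\mathbb E|\rho|^2$. It remains to bound the divergence by $2tL^2\mathbb E|\rho|^2$.

Write $Z=(b'_1+Z')/\sqrt2$, where the Brownian motion $b'$ and the standard Gaussian vector $Z'$ are independent of each other and of $b$. The martingale $m_s=\int_0^s\Gamma\,db+b'_s/\sqrt2$ has diffusion matrix $A_s=I/2+\Gamma_s\Gamma_s^T$. By Lévy's characterization, $\tilde b=\int A_s^{-1/2}dm_s$ is a standard Brownian motion. Thus $Y'=m_1+Z'/\sqrt2$, while $A_0^{1/2}\tilde b_1+Z'/\sqrt2\sim\mathcal N(0,\Sigma)$.

By joint convexity, the divergence is at most
$$\mathbb E|m_1-A_0^{1/2}\tilde b_1|^2=\int_0^1\mathbb E|A_s^{1/2}-A_0^{1/2}|^2ds\le\tfrac12\int_0^1\mathbb E|A_s-A_0|^2ds\le2tL^2\,\mathbb E|\rho|^2 .$$
We used that the square root is $2^{-1/2}$-Lipschitz in Frobenius norm on symmetric matrices $\succeq I/2$, and that $|A_s-A_0|\le2\sqrt tL\,|\Gamma_s-\Gamma_0|$. Averaging over $B_{1-t}$ proves (7).

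*Step 2: the two scales.* Put $\nu=\nu(\tau)$ and $\delta=e(\tau)-e(2\tau)$. Monotonicity and convexity of $e$ give, respectively,
$$\nu(2\tau)\le\nu+2\tau\delta,\qquad\tau\delta\le2\nu.\tag{8}$$
Let $\psi(G)=\log\det(I+2\tau G^TG)$ and $T=(I+2\tau G^TG)^{-1}$. On the convex set $\|G\|\le L$, the second derivative of $\psi$ in direction $H$ is
$$4\tau\operatorname{tr}(TH^TH)-4\tau^2\operatorname{tr}\big[(T(G^TH+H^TG))^2\big]\ge4\tau(1-6\theta)|H|^2 .$$
Since $\mathbb E[G_\tau|B_{1-2\tau}]=G_{2\tau}$ and $\mathbb E|G_\tau-G_{2\tau}|^2=k\delta$, it follows that
$$\Psi(2\tau)\le\tfrac1k\mathbb E\psi(G_\tau)-2\tau(1-6\theta)\delta .$$

The function $g(z)=\log(2e^z-1)$ is concave on $[0,\infty)$ and maps $\log(1+x)$ to $\log(1+2x)$. Jensen's inequality, over the $k$ eigenvalues and the expectation, gives $\frac1k\mathbb E\psi(G_\tau)\le g(\Psi(\tau))$. With (7) and (8),
$$\Phi_f(2\tau)\le g(\Psi(\tau))+(1+24\theta)\nu.\tag{9}$$
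Put $z_0=\log(1+\tau\beta)$. Then $2(1-\theta)\le g'(z_0)\le2$, and $\Psi(\tau)-z_0\le\varepsilon-(1-5\theta)\nu$ by (2) and (7). Bounding $g$ in (9) by its tangent at $z_0$ gives
$$\Phi_f(2\tau)\le\log(1+2\tau\beta)+2\varepsilon-(1-36\theta)\nu .$$
By (2) at $t=2\tau$, we conclude that $\nu\le6\varepsilon$.

*Step 3: the power constraint.* Put $q_j=(1-\tau)^{j-1}$. We have $(j-1)\tau\le-\log q_j$, and $1-q+q\log q\ge(1-q)^2/2$ on $(0,1]$. Hence
$$\nu=\sum_jw_j\big[1-q_j(1+(j-1)\tau)\big]\ge\tfrac12\sum_jw_j(1-q_j)^2 .$$
By Cauchy–Schwarz,
$$V(\tau)\le\sum_jw_j(1-q_j+\tau)\le\sqrt{2W\nu}+\tau W .$$
Also $\Psi(\tau)\le\tau e(\tau)$, so $V(\tau)\ge\Phi_f(\tau)\ge z_0-\varepsilon$ by (7) and (2). This proves (3). □

## Appendix B: Proofs for Section IV

### A. Proof, Proposition 2

Conditioning on $B_{1-t}$ is equivalent to observing $V=\sqrt{1-t}\,X+\sqrt t\,G$, with $G$ an independent standard Gaussian vector. Put $s=t+(1-t)D$.

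The estimate $\sqrt{1-t}\,\hat X$ of $V$ has distortion $s$, so $I(V;Y)\ge-\frac M2\log s$. Also $I(X;Y)\le-\frac M2\log D_*$ and $I(X;Y|V)=I(X;Y)-I(V;Y)$. Hence $\Phi_f(t)\le\log(s/D_*)$.

For the best constant $c$, the estimate $\hat X+c(V-\sqrt{1-t}\,\hat X)$ of $X$ has distortion $tD/s$. Since $h(X|V)=\frac M2\log(2\pi et)$, this gives $\Phi_f(t)\ge\log(s/D)$.

Put $s_*=t+(1-t)D_*$. Then $1+t\beta=s_*/D_*$ and $1\le s/s_*\le e^\varepsilon$. Thus (2) holds, and Proposition 1 with $k=M$ and $W=rP$ gives (4). □

### B. Proof, Proposition 3

We view the decoder as an encoder from $N$ to $M$ dimensions. Let $\iota=D/D_*-1$, and assume without loss of generality that $\iota\le1$. Constants in this proof depend on $r,P,\alpha$ only. Put
$$T=\frac{Y}{\sqrt{1+P}},\qquad O=\frac X{\sqrt{D_*}},\qquad f(u)=\frac{S(\sqrt{1+P}\,u)}{\sqrt{D_*}},\qquad H=O-f(T).$$
The map $f$ is $L$-Lipschitz with $L^2=\alpha^2(1+P)/D_*$. Since $r<1$, we have $W_0:=(1/D_*-1)/r<P$. Fix $\tau\le1/(72\max\{1,L^2,P\})$ with $\log(1+\tau P)>\tau W_0$.

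Given $O$, the vector $T$ is Gaussian with covariance $I/(1+P)$. Hence $h(T,H)=h(T,O)=h_0$, where $h_0=\frac{M+N}2\log(2\pi e)$. The divergence of $(T,H)$ from the standard Gaussian law is therefore
$$\tfrac12\big(\mathbb E|T|^2-N+\mathbb E|H|^2-M\big)\le M\iota/2 .$$
Talagrand's inequality couples $(T,H)$ with a standard Gaussian pair $(\tilde T,\tilde H)$ at mean square distance at most $M\iota$. Put $\tilde O=f(\tilde T)+\tilde H$. Then $\|O-\tilde O\|_2^2\le CM\iota$, and so
$$\mathbb E|f(\tilde T)|^2=\mathbb E|\tilde O|^2-M\le N(W_0+C\sqrt\iota).$$

For $t\in\{\tau,2\tau\}$, let $b=\sqrt{(1-t)/t}$, $\Xi=(O,bT+G)$ and $\tilde\Xi=(\tilde O,b\tilde T+G)$, with $G$ an independent standard Gaussian vector. The chain rule gives
$$h(\Xi)=h_0+\tfrac N2\big[\log(1+tP)-\log t\big],\qquad h(\tilde\Xi)=h_0+\tfrac N2\big[\Phi_f(t)-\log t\big].$$
With $q$ the density of $\tilde\Xi$,
$$h(\tilde\Xi)-h(\Xi)=\mathrm{KL}(\Xi\|\tilde\Xi)+\mathbb E\log q(\Xi)-\mathbb E\log q(\tilde\Xi).$$
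The divergence is at most $M\iota/2$ by data processing. The vector $\tilde\Xi$ contains the independent additive noise $(\tilde H,G)$, so (1) bounds the remaining difference by $CM\sqrt\iota$ in absolute value.

Proposition 1 now applies with $k=N$, $\beta=P$, $\varepsilon=C\sqrt\iota$ and $W=W_0+C\sqrt\iota$. It gives $0<\log(1+\tau P)-\tau W_0\le C\iota^{1/4}$. □

## Appendix C: Proofs for Section V

### A. Properties of one curve

Let $Z_0\sim\mathcal N(0,I_d)$ be independent of $\gamma$, with density $\varphi$. Let $p$ be the density of $Y_0=\gamma(0)+Z_0$, and put $\eta_0=\lambda^4(\log P)/P$.

**Lemma 1.** For large $P$ the following hold.

(i) $\mathbb E|\gamma(0)|^2\le dP(1+C\eta_0)$, and $I_0:=I(\gamma(0);Y_0)\ge\frac d2\log P-C\eta_0$.

(ii) Let $F(t)=\mathbb E[\varphi(Y_0-\gamma(t))/p(Y_0)]$ and $g\sim\mathcal N(0,1)$. With $Q=CR^d$,
$$F\le Q,\qquad\mathbb EF(\Delta g)\le1+Q/\Delta\quad\text{for all }\Delta>0.\tag{10}$$

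(iii) From $(\gamma,Y_0)$ one can form a set $\mathcal W\subset\mathbb R$ whose points are at least $\lambda^2$ apart, by a rule that commutes with time shifts of $\gamma$. There is a variable $\xi=\xi(\gamma,Z_0)$ with $|\xi|\le C|Z_0|$ and
$$\mathbb E\xi^2\le1+\frac{C\log P}P,\qquad\Pr(\xi\notin\mathcal W)\le C\lambda^2P^{-d/2}.\tag{11}$$

*Proof.* (i) The law $\mu$ of $\gamma(0)$ is the mean arc length measure of a loop, normalized to mass one. For $d=1$ it is $\mathcal N(0,P)$ conditioned on $[-R,R]$.

For $d=2$, the two spirals before rounding have mean density
$$\pi^{-1}\sqrt{1+\rho^{-2}}\;e^{-(\rho^2-\lambda^4)/(2P)}\qquad\text{at radius }\rho\in(\lambda^2,R).$$
The circular and rounded parts have length at most $C\lambda^2$. So the mean measure is within $C\lambda^4$ in total variation of the measure with density $\pi^{-1}e^{-\rho^2/(2P)}$, whose mass is $2P$.

In both cases, the total variation distance $s$ between $\mu$ and $\mathcal N(0,PI_d)$ is at most $C\lambda^4/P$. Write $\mu=(1-s)\mu_1+s\mu_2$, where $(1-s)\mu_1$ is the minimum of the two laws. Since $|\gamma|\le R$, the second moment of $\mu$ is at most $dP+sR^2$.

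The second moment of $\mu_1$ is at least $dP-sR^2-1$, and its density is at most $1/(1-s)$ times the Gaussian density. Hence $h(\mu_1)\ge\frac d2\log(2\pi eP)-C\eta_0$. Concavity of entropy gives $I_0\ge(1-s)(h(\mu_1)-h(Z_0))$, which proves (i).

(ii) The first bound follows from $F(t)\le\int\sup_{|z|\le R}\varphi(y-z)\,dy$.

A loop has length at most $\ell_{\max}=CR^d$, and spends time at most $C$ in any unit cube. For $d=1$ this is clear. For $d=2$, the radius stays in the range of a given square during at most two angular intervals of bounded length. At radius $\rho$ the square subtends an angle at most $C/\rho$, and the arc length per unit angle is at most $2\rho$.

Summing over cubes gives a deterministic function $\bar\varphi$ with
$$\int_{\rm loop}\varphi(y-\gamma(t))\,dt\le\bar\varphi(y),\qquad\int\bar\varphi\le CR^d .$$

Let $w\le1/\Delta$ be the density of $\Delta g$. The loop covering time $0$ contributes at most $\Delta^{-1}\mathbb E[\bar\varphi(Y_0)/p(Y_0)]\le CR^d/\Delta$ to $\int wF$.

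Now condition on that loop, its position and $Z_0$, so that $Y_0=y$ is fixed. Let the later loops have starting times $t_i\ge0$ and lengths $\ell_i$. Loop $i$ is independent of $t_i$, and the mean of $\int\varphi(y-\gamma)$ over it is $p(y)\mathbb E\ell_i$. As $w$ decreases on $[0,\infty)$, these loops contribute at most
$$\sum_i\mathbb Ew(t_i)\,\mathbb E\ell_i=\mathbb E\sum_iw(t_i)\ell_i\le\int_0^\infty w\big((t-\ell_{\max})_+\big)\,dt\le\frac12+\frac{\ell_{\max}}\Delta .$$
The earlier loops obey the same bound. This proves (10).

(iii) For $d=1$, let $\mathcal W$ consist of the solutions of $\gamma(t)=Y_0$ that are farther than $\lambda^2$ from every turning time. Any two have a turning time between them. Take $\xi=\gamma'(0)Z_0$. It lies in $\mathcal W$ unless a turning time is within $\lambda^2+|Z_0|$ of $0$. Turning times have intensity at most $C/\sqrt P$, which gives (11).

For $d=2$, let $\mathcal W$ be the set of times at which $\gamma$ has the same direction from the origin as $Y_0$. These times are at least $2\pi\lambda^2$ apart. Let $\vartheta\in(-\pi,\pi]$ be the angle from $\gamma(0)$ to $Y_0$, and let $\xi\in\mathcal W$ be the time at which the polar angle has changed by $\vartheta$. With $\rho=|\gamma(0)|$,
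$$\rho|\vartheta|\le\pi|Z_0|,\qquad\xi^2\le\vartheta^2\big((\rho+|\vartheta|)^2+1\big).$$
Thus $|\xi|\le C|Z_0|$ and $\mathbb E[\xi^2|\gamma]\le\mathbb E[\rho^2\vartheta^2|\gamma]+C/\rho^2$.

Let $Z_\parallel$ and $Z_\perp$ be the components of $Z_0$ along and across $\gamma(0)$. On the event $|Z_\parallel|\le\rho/2$,
$$\rho^2\vartheta^2\le Z_\perp^2(1+Z_\parallel/\rho)^{-2}\le Z_\perp^2\big(1-2Z_\parallel/\rho+CZ_\parallel^2/\rho^2\big).$$
The linear term has mean zero on this event, and the complementary event contributes at most $C/\rho^2$. Finally, the comparison in (i) gives $\mathbb E\rho^{-2}\le(\log R)/P+s/\lambda^4\le C(\log P)/P$. □

### B. Proof, Proposition 4

Put $\eta=(\log P)^{C_2}P^{-a}$, with $C_2$ a sufficiently large constant, and take $\alpha^2=P^re^{-\eta}$. We fix a large $P$ and let $n\to\infty$. "With high probability" means with probability tending to one over the mapping, source, noise and decoder randomness.

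Let $u=\alpha UX$, and let $Y_j=\gamma_j(u_j)+Z_j$ be the $j$th output block. By stationarity, the pairs $(\gamma_j(u_j+\cdot),Z_j)$ are i.i.d. copies of $(\gamma,Z_0)$ and are independent of $(U,X)$. We analyze a two-stage decoder. The MMSE decoder is at least as good.

*Step 1: anomalous errors.* Draw $\tilde X$ from the posterior law of $X$ given $Y$ and the mapping. We claim that with high probability
$$\alpha|\tilde X-X|\le\sqrt{\lambda n}.\tag{12}$$
Let
$$\Lambda(x)=\prod_{j=1}^n\frac{\varphi(Y_j-\gamma_j(\alpha(Ux)_j))}{p(Y_j)} .$$
Let $\mathcal Z$ be the integral of $\Lambda$ against $\mathcal N(0,I_M)$, and let $\mathcal Z_{\rm far}$ be the part from $\alpha|x-X|>\sqrt{\lambda n}$. It suffices to show that $\mathcal Z_{\rm far}/\mathcal Z\to0$ in probability.

We first bound $\mathcal Z$ from below. The law of large numbers gives
$$n^{-1}\log\Lambda(X)\to I_0.\tag{13}$$
For a fixed mapping, $i=\log(\Lambda(X)/\mathcal Z)$ is the information density. The posterior score $-X+J^TZ$ has mean square $M(1+\alpha^2)$. Stam's and Jensen's inequalities therefore give Efroimovich's bound [24],
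$$\mathbb E\,i=I(X;Y)\le\tfrac M2\log(1+\alpha^2).\tag{14}$$
Also $i=-|Z|^2/2-\log p_Y(Y)+\mathrm{const}$, where $\nabla\log p_Y(y)=-\mathbb E[Z|Y=y]$. The Poincaré inequality in $(X,Z)$ gives $\operatorname{Var}\log p_Y(Y)\le(1+\alpha^2)N$. Thus $\operatorname{Var}i=O(n)$, uniformly over mappings.

By Lemma 1(i) and $nd=rM$,
$$nI_0-\tfrac M2\log(1+\alpha^2)\ge\tfrac M2(\eta-\alpha^{-2})-Cn\eta_0\ge M\eta/3 .$$
With (13), (14) and Chebyshev's inequality, this shows that $\mathcal Z\ge e^{M\eta/4}$ with high probability.

We next bound $\mathcal Z_{\rm far}$. Let $X'$ be an independent copy of $X$ and $\delta=\alpha U(X'-X)$. Then
$$\mathbb E\mathcal Z_{\rm far}=\mathbb E\Big[\prod_jF(\delta_j);\ |\delta|^2>\lambda n\Big].$$
The law of $\delta$ is rotation invariant, with $|\delta|^2\sim2\alpha^2\chi_M^2$. By the beta–gamma identity we may write $\delta=\Delta g$, where $g\sim\mathcal N(0,I_n)$ and $\Delta^2/(2\alpha^2)\sim\mathrm{Beta}(M/2,(n-M)/2)$ are independent. For large $n$ this beta density is at most $C^Mt^{M/2-1}$ at $t$, so $\Pr(\Delta\le x)\le(C_0x/\alpha)^M$ for a constant $C_0$.

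Put $C_1=3^{1/\kappa}C_0$ and apply (10) in three ranges.

* The range $\Delta>\alpha/C_1$ contributes at most $e^{C_1nQ/\alpha}$.
* The range $\lambda^{1/4}<\Delta\le\alpha/C_1$ is covered by $C\log P$ intervals $(x/2,x]$ with $\lambda^{1/4}<x\le\alpha/C_1$. Each contributes at most $(C_0x/\alpha)^M(1+2Q/x)^n$. For $x\ge Q$ this is at most $1$, by the choice of $C_1$. For $x<Q$ it is at most $(CQ\alpha^{-\kappa}x^{\kappa-1})^n\le1$, because $Q\alpha^{-\kappa}\le C\log P$ and $x^{1-\kappa}\ge\log^2P$.
* If $\Delta\le\lambda^{1/4}$, then $|\delta|^2>\lambda n$ forces $|g|^2>\sqrt\lambda\,n$. This range contributes at most $Q^n2^{n/2}e^{-\sqrt\lambda n/4}\le1$.

By Markov's inequality, $\mathcal Z_{\rm far}\le e^{2C_1nQ/\alpha}$ with high probability. Since $Q/\alpha\le C(\log P)P^{-(r-d)/2}$, this is at most $e^{M\eta/8}$. Claim (12) follows.

*Step 2: an uncertainty principle.* Let $\Pi=UU^T$. There are $\sigma<1$ and $\varepsilon_0>0$, depending only on $\kappa$, such that with high probability
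$$|(\Pi v)_I|\le\sigma|v|\quad\text{for all }v\in\mathbb R^n\text{ and all index sets }I\text{ with }|I|\le\varepsilon_0n.\tag{15}$$
To see this, choose $s\in(0,1)$ with $\sigma=(\sqrt\kappa+s)/(1-s)<1$. For a fixed unit vector $z$, concentration on the sphere gives $\Pr(|\Pi z|>\sqrt\kappa+s)\le2e^{-cns^2}$.

The unit spheres of the coordinate subspaces of dimension $\lfloor\varepsilon_0n\rfloor$ have $s$-nets of total size at most $(3e/(s\varepsilon_0))^{\varepsilon_0n}$. For small $\varepsilon_0$, a union bound shows that $|\Pi z|\le\sigma|z|$ on all these subspaces. Taking adjoints gives (15).

*Step 3: refinement.* The receiver forms the sets $\mathcal W_j$ of Lemma 1(iii) from $(\gamma_j,Y_j)$. Let $T_j(t)$ be the point of $\mathcal W_j$ within distance $\lambda$ of $t$ if there is one, and $t$ otherwise. With $T$ acting coordinatewise, the receiver computes
$$v^0=\alpha U\tilde X,\qquad v^{m+1}=\Pi\,T(v^m).$$

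For the analysis, let $\xi=(\xi_1,\dots,\xi_n)$ collect the variables of Lemma 1(iii) for the shifted curves. They are i.i.d. and independent of $U$. Put $w=u+\xi$, $\zeta=\xi-\Pi\xi$ and $e^m=T(v^m)-w$. Then
$$v^{m+1}-w=\Pi e^m-\zeta.\tag{16}$$
Let $\mathcal A=\{j:w_j\notin\mathcal W_j\}$, and define
$$H=\mathcal A\cup\{j:\max(|\zeta_j|,|(\Pi\xi)_j|)>\sqrt\lambda\},\qquad b_j=\big(\lambda+|\zeta_j|+|(\Pi\xi)_j|\big)\mathbf 1_{j\in H}.$$
Let $\mathcal G$ be the event that (12) and (15) hold, $|X|^2\le4M$, $|\xi|^2\le2n$ and $|\mathcal A|\le n/\lambda$. It has high probability, by (11) and the law of large numbers. On $\mathcal G$ we have $|H|\le3n/\lambda$ and $|b|\le C\sqrt{\lambda n}$.

Always $|T_j(t)-w_j|\le|t-w_j|+\lambda$. For $j\notin\mathcal A$, the spacing of $\mathcal W_j$ gives
$$T_j(t)=w_j\ \text{ if }|t-w_j|\le\lambda,\qquad|T_j(t)-w_j|\le\frac{|t-w_j|}{1-1/\lambda}\ \text{ for all }t.\tag{17}$$
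In particular, $|e^0|\le C\sqrt{\lambda n}$ on $\mathcal G$.

Suppose $j\notin H$ and $e_j^{m+1}\ne0$. By (16) and (17), $|(\Pi e^m)_j|\ge\lambda/2$ and
$$|e_j^{m+1}|\le\frac{1+2/\sqrt\lambda}{1-1/\lambda}\,|(\Pi e^m)_j| .$$
For $j\in H$ we have $|e_j^{m+1}|\le|(\Pi e^m)_j|+b_j$. So $e^{m+1}$ is supported on
$$I_m=H\cup\{j:|(\Pi e^m)_j|\ge\lambda/2\},\qquad\text{where }|I_m\setminus H|\le4|e^m|^2/\lambda^2 .$$
Whenever $|I_m|\le\varepsilon_0n$, (15) gives, for large $P$,
$$|e^{m+1}|\le\sigma'|e^m|+|b|,\qquad\sigma'=(1+\sigma)/2.\tag{18}$$
Let $E=\max\{|e^0|,|b|/(1-\sigma')\}\le C\sqrt{\lambda n}$. If $|e^m|\le E$, then $|I_m|\le Cn/\lambda\le\varepsilon_0n$, and (18) gives $|e^{m+1}|\le E$. By induction, (18) holds for every $m$ on $\mathcal G$. For large $n$ it follows that $|e^n|$ and $|e^{n+1}|$ are at most $C|b|+1$.

*Step 4: distortion.* We have $v^{n+2}-u=\Pi\xi+\Pi e^{n+1}$, and $e^{n+1}$ is supported on $I_n$. Moreover,
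$$|(\Pi\xi)_{I_n}|^2\le|b|^2+\lambda|I_n\setminus H|\le C(|b|^2+1).$$
Expanding the square gives, on $\mathcal G$,
$$|v^{n+2}-u|^2\le|\Pi\xi|^2+C(|b|^2+1).\tag{19}$$
Since $\mathbb E\Pi=\kappa I$, we have $\mathbb E|\Pi\xi|^2=M\,\mathbb E\xi_1^2$.

The law of $\Pi$ is invariant under conjugation by diagonal sign matrices. Hence $|(\Pi\xi)_j|$ has the law of $|\sum_k\Pi_{jk}s_k\xi_k|$, with independent uniform signs $s_k$. The variables $s_k\xi_k$ are independent, centered and sub-Gaussian, and $\sum_k\Pi_{jk}^2\le1$. So $(\Pi\xi)_j$ and $\zeta_j$ are sub-Gaussian with bounded constants. With (11),
$$\mathbb Eb_j^2\le9\lambda^2\Pr(j\in\mathcal A)+C\lambda^2e^{-c\lambda}\le C\lambda^4P^{-d/2}.$$

Let $\hat X$ be the projection of $U^Tv^{n+2}/\alpha$ onto the ball of radius $2\sqrt M$. On $\mathcal G$, $\alpha|\hat X-X|\le|v^{n+2}-u|$. The complement of $\mathcal G$ contributes $o(1)$ to the distortion. By (11) and (19), the distortion averaged over mappings is at most $(1+\eta)/\alpha^2+o(1)$.

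*Step 5: choice of a mapping.* Given $U$, the power of (6) is an average of $n$ independent variables bounded by $R^2$. It converges in probability to $\mathbb E|\gamma(0)|^2/d\le P(1+C\eta_0)$.

Now run the whole construction with $P(1-\eta)$ in place of $P$. The power constraint $P$ then holds with high probability. For large $n$, some realization meets it and has $D\le e^{C\eta}D_*$. Its gain satisfies $\alpha^2\le P^r\le1/D_*$. □
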